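# Tractable Polynomial Potentials Are Convex or Submodular in a Single Feature

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine explicitly which families of polynomial potentials permit efficient MAP inference in continuous Markov random fields, when the graph, the nonnegative weights, the linear data terms and the polytopes of admissible labels are arbitrary. In every label dimension, order and degree, there are exactly two tractable cases unless P = NP. Either all potentials are convex, or, up to unary terms, all are submodular functions of one scalar polynomial feature of the labels. For every other family, the minimum energy is NP-hard to approximate to within a constant per variable. The feature can be read off from a greatest common divisor, so the criterion is decidable. We also prove that Gaussian denoising with a smooth shift-invariant prior that is bounded below is either convex or NP-hard.

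## 1 Introduction

A Markov random field (MRF) is designed by choosing a few local potentials and repeating them over a graph. For finite label sets, the effect of this choice on maximum a-posteriori (MAP) inference is well understood. Thapper and Živný [21] showed that either the local linear programming relaxation is always tight or inference is NP-hard. Their tractable side is described by the existence of a fractional polymorphism, and it contains infinitely many classes already for three labels [11]. It reduces to submodularity when arbitrary unary terms are allowed [7, 14, 15].

For continuous labels, two sufficient conditions are known. The local relaxation is tight for convex potentials and for submodular ones [1, 3, 17, 22]. Tractable classes of piecewise linear potentials have also been found [5]. Wang, Schwing and Urtasun [23] advocated polynomial potentials as a general modeling language. They split each potential into a convex and a concave part, which gives a fast local method but no guarantee of global optimality. Recent global results for polynomials restrict the structure of the graph [8, 13]. To our knowledge, it was not known which polynomial potentials allow global inference on all graphs.

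In this paper we answer that question. A tractable family is either convex, or there is a single polynomial $p$ such that all its members have the form

$$f(x_1,\dots,x_k)=F\big(p(x_1),\dots,p(x_k)\big)+\sum_i u_i(x_i)$$

with $F$ submodular. Thus the many tractable classes of the discrete theory have no further polynomial counterparts. Moreover, a single non-convex potential forces all interactions to pass through one scalar, whatever the dimension of the labels.

The proof uses non-convexity to confine a variable to two labels, and then produces such pairs of labels almost everywhere. Unless these pairs can be oriented consistently, they encode Max-Cut. Orienting pairs is an idea from the study of arbitrary unary terms [19, 15], where every pair is available for free and convexity does not imply tractability. The remaining steps are particular to polynomials. Lüroth's theorem yields the feature $p$, and growth at infinity forces the orientation to agree with the order of $p$.

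We apply the results to the potentials used in [23] for 3D reconstruction, shape from shading and denoising, and find that all three are NP-hard on general graphs.

## 2 Tractability of Graphical Models with Polynomial Potentials

We first define the problem and treat the two tractable cases. We then give a criterion for hardness and prove that a non-convex family that avoids it has a scalar feature. Finally we construct the feature and discuss other data terms.

### 2.1 Families of Polynomial Potentials

Labels are points of $\mathbb R^d$. A *family* $\Gamma$ is a fixed finite set of polynomials $f:(\mathbb R^d)^k\to\mathbb R$ with rational coefficients, where the order $k\ge1$ may depend on $f$. An *instance* is a problem

$$\min_{x_i\in\mathcal X_i}\ \sum_{r\in\mathcal R}w_rf_r(\mathbf x_r)+\sum_{i=1}^n\theta_i^Tx_i. \tag{1}$$

Each region $r$ is a tuple of distinct variables, $f_r\in\Gamma$ and $w_r\ge0$. Each $\mathcal X_i\subset\mathbb R^d$ is a polytope given by its vertices, and all data are rational. For $d=1$ the constraints are ordinary box constraints. We write $N$ for the input length and $M\ge 2$ for a bound on the absolute values of the data.

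The *local relaxation* minimizes the expected energy over probability measures $\mu_i$ on $\mathcal X_i$ and $\mu_r$ on $\prod_{i\in r}\mathcal X_i$, subject only to $\mu_r$ having the marginals $\mu_i$. It is *tight* if its value equals that of Eq. (1).

**Definition 1.** *A family is* convex *if all its members are convex. It is* feature-submodular *if there is a polynomial $p:\mathbb R^d\to\mathbb R$ such that every $f\in\Gamma$ can be written as*

$$f(x_1,\dots,x_k)=F\big(p(x_1),\dots,p(x_k)\big)+\sum_{i=1}^ku_i(x_i), \tag{2}$$

*where $\partial_i\partial_jF\le0$ on $p(\mathbb R^d)^k$ for all $i\ne j$. Here $p$, $F$ and $u_i$ are polynomials with rational coefficients, and only $p$ is shared by the family.*

To describe how labels interact, fix $f\in\Gamma$ and a position $i$. Expand $f=\sum_m c_m(x_i)\,m$ over the monomials $m$ in the coordinates of the other labels. The polynomials $c_m\in\mathbb Q[x]$ with $m\neq1$, collected over all $f$ and $i$, are the *interaction coefficients* of $\Gamma$. If they are all constant, every potential is a sum of unary terms and we call $\Gamma$ *separable*. Such a family is feature-submodular with $F=0$.

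A *slice* is a function $g(x,y)$ obtained from a potential by fixing all but two labels, taken in either order.

### 2.2 Inference in the Two Tractable Cases

The positive direction follows from known tools.

**Proposition 1.** *If $\Gamma$ is convex or feature-submodular, the local relaxation is tight on every instance. A configuration within $\epsilon$ of the minimum energy can be found in time polynomial in $N$, $M$ and $1/\epsilon$.*

*Proof.* In the convex case, set each $x_i$ to the mean of $\mu_i$ and apply Jensen's inequality. The ellipsoid method [10] runs in time polynomial even in $N$ and $\log(1/\epsilon)$.

In the other case, couple the laws of $p(x_i)$ under $\mu_i$ through one common uniform quantile, and draw each $x_i$ from $\mu_i$ conditionally on $p(x_i)$. Among all couplings with given marginals, the quantile coupling minimizes the expectation of a submodular function [20, 1]. The expected energy is therefore at most the relaxed objective, which proves tightness.

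For the algorithm, replace $\mathcal X_i$ by the convex combinations of at most $d+1$ of its vertices with weights in $\frac1q\mathbb Z$. The energy has a Lipschitz constant polynomial in $N$ and $M$, so some $q=\mathrm{poly}(N,M,1/\epsilon)$ gives error at most $\epsilon$. Sort each of these finite sets by $p$, breaking ties arbitrarily. The energy is then submodular on a product of chains and can be minimized in polynomial time [10, 1]. $\square$

### 2.3 Switches and Frustration

A *gadget* is a function of some visible labels, obtained by minimizing an energy of the form (1) over hidden labels and adding a rational constant. Each hidden label ranges over a rational segment or point. A function on $(\mathbb R^d)^k$ is *expressible* if it is a limit of gadgets, uniformly on compact sets.

Expressible functions are continuous, and they include the potentials and all affine functions. They are closed under nonnegative combinations and locally uniform limits. They are also closed under minimizing one label over any segment or point, since real endpoints can be approximated by rational ones. In particular, slices are expressible.

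**Definition 2.** *An ordered pair $s=(a,b)$ of distinct labels is a* switch *if some expressible $u$ satisfies $u(a)=u(b)=0$ and $u>0$ on the open segment between $a$ and $b$. Its reverse is $\bar s=(b,a)$.*

Minimizing over a switch preserves expressibility. Indeed, $\min_{y\in[a,b]}\{g(\mathbf x,y)+Ku(y)\}$ increases to $\min_{y\in\{a,b\}}g(\mathbf x,y)$ as $K\to\infty$, locally uniformly by Dini's theorem.

For switches $s=(a,b)$ and $s'=(a',b')$, put

$$g[s,s']=g(b,b')-g(a,b')-g(b,a')+g(a,a').$$

Write $s\sim s'$ if $g[s,s']<0$ for some expressible $g$. This relation is symmetric, and $s\sim s'$ implies $\bar s\sim\bar s'$. We call $\Gamma$ *frustrated* if $s\sim\bar s$ for some switch $s$.

**Lemma 1.** *The relation $\sim$ is transitive on switches.*

*Proof.* Let $s=(a,b)$, $e=(e_0,e_1)$ and $s'=(a',b')$ satisfy $s\sim e\sim s'$. Scale the witnesses so that $g_1[s,e]=g_2[e,s']=-1$. Put $\alpha(x)=g_1(x,e_1)-g_1(x,e_0)$ and $\beta(z)=g_2(e_1,z)-g_2(e_0,z)$. Choose an affine $\ell$ with $\ell(e_0)=0$ and $\ell(e_1)=1-\alpha(a)-\beta(a')$. Minimizing $g_1(x,y)+g_2(y,z)+\ell(y)$ over $y\in\{e_0,e_1\}$ gives

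$$g(x,z)=g_1(x,e_0)+g_2(e_0,z)+\min\{0,\ \alpha(x)+\beta(z)+\ell(e_1)\}.$$

The last term is $-1$ at $(b,b')$ and $0$ at the other three corners. Hence $g[s,s']=-1$. $\square$

The next lemma is an approximate form of the usual Max-Cut reduction [7, 21].

**Lemma 2.** *If $\Gamma$ is frustrated, the local relaxation is not always tight, and for some $\delta>0$ it is NP-hard to approximate Eq. (1) to within $\delta n$. The hard instances use only segments and points, have bounded degree, and take their data from a fixed finite set.*

*Proof.* There is $\gamma\in(0,1/4)$ such that it is NP-hard to approximate the maximum cut of a cubic graph $(V,E)$ to within $\gamma|E|$ [4]. Put $\eta=\gamma/4$.

Let $s=(a,b)$ be a switch with penalty $u$, and let $g$ be expressible with $g[s,s]>0$. After scaling and adding affine terms, $g(x,y)=\mathbf 1[x=y]$ on $\{a,b\}^2$. Let $\rho$ round a point of a segment to its nearest endpoint. For large $K$, compactness gives

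$$g(x,y)+Ku(x)+Ku(y)\ge\mathbf 1[\rho(x)=\rho(y)]-\eta\quad\text{on }[a,b]^2.$$

Approximate the left side by a gadget $G$, and the endpoints by rational points $a',b'$. We can ensure that $G\ge\mathbf 1[\rho(x)=\rho(y)]-2\eta$ on $[a',b']^2$ and that $G\le\mathbf 1[x=y]+2\eta$ on $\{a',b'\}^2$.

Give each vertex the domain $[a',b']$ and place a copy of $G$ on every edge. Up to a known constant, the minimum energy is within $2\eta|E|$ of the least number of uncut edges. Since $n\le C|E|$ for a constant $C$, hardness follows with $\delta=\gamma/(2C)$.

On a triangle, the same construction has minimum at least $1-6\eta$. The relaxation attains at most $6\eta$ by giving probability $1/2$ to each of $(a',b')$ and $(b',a')$ on every edge, with optimal hidden labels. $\square$

### 2.4 Existence of a Scalar Feature

In Lemmas 3–6 we assume that $\Gamma$ is not convex, not separable and not frustrated. We first find a switch whose state affects another variable.

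**Lemma 3.** *There are a switch $s_0=(a_0,b_0)$ and a slice $g_0$ such that $h_0(x)=g_0(x,a_0)-g_0(x,b_0)$ is not constant.*

*Proof.* Fix a non-constant interaction coefficient $c$ and a non-convex $f\in\Gamma$. At some point $(z_1,\dots,z_k)$, the second derivative of $f$ in some direction $(v_1,\dots,v_k)$ is negative. This condition is open, so we may assume that $\nabla c(z_i)^Tv_i\ne0$ for all $i$. Choose $\tau>0$ so small that $c$ is strictly monotone on each segment $\{z_i+tv_i:|t|\le\tau\}$. The function

$$\psi(t_1,\dots,t_k)=f(z_1+t_1v_1,\dots,z_k+t_kv_k)$$

is not convex on $[-\tau,\tau]^k$.

Let $m$ be least such that, on this cube, $\psi$ is non-convex in $(t_1,\dots,t_m)$ for some values of the other arguments. Fix those values and write $\mathbf t=(t_1,\dots,t_{m-1})$. For $\xi\in\mathbb R^{m-1}$ put

$$\phi_\xi(t_m)=\min_{\mathbf t\in[-\tau,\tau]^{m-1}}\{\psi(\mathbf t,t_m)-\xi^T\mathbf t\}.$$

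This is the restriction of an expressible function to the $m$-th segment. By the choice of $m$, the function $\psi$ is convex in $\mathbf t$. Therefore

$$\psi(\mathbf t,t_m)=\max_\xi\{\phi_\xi(t_m)+\xi^T\mathbf t\}, \tag{3}$$

with the maximum attained at $\xi=\nabla_{\mathbf t}\psi$. A maximum of convex functions is convex, so some $\phi_\xi$ is not convex. It then exceeds one of its chords somewhere. The endpoints of a maximal open interval on which it does so form a switch $(a_0,b_0)$, and $c(a_0)\ne c(b_0)$.

Take the potential and position from which $c$ came. The difference between its values at $a_0$ and at $b_0$ is a non-constant polynomial in the other labels. Fixing all but one of these labels suitably gives $g_0$. $\square$

Fix $s_0$, $g_0$ and $h_0$. A *response* is a polynomial of the form

$$h(x)=-\big(\nabla h_0(y)^Tv\big)\big(\nabla_yg(x,y)^Tv\big),$$

where $g$ is a slice and $y,v\in\mathbb R^d$ are fixed. We now show that all responses increase together with $h_0$.

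**Lemma 4.** *Every response $h$ satisfies*

$$\big(h_0(b)-h_0(a)\big)\big(h(b)-h(a)\big)\ge0\quad\text{for every switch }(a,b), \tag{4}$$

$$\big(\nabla h_0(x)^Tw\big)\big(\nabla h(x)^Tw\big)\ge0\quad\text{for all }x,w\in\mathbb R^d. \tag{5}$$

*Proof.* Suppose that $\nabla h_0(z)^Tv\ne0$. Minimizing $g_0(x,y)$ plus a suitable affine function of $y$ over $\{a_0,b_0\}$ expresses

$$\phi(x)=g_0(x,b_0)+\min\{0,\ h_0(x)-h_0(z)\}. \tag{6}$$

The function $t\mapsto\phi(z+tv)$ is smooth on each side of $0$, and its left slope at $0$ exceeds its right slope. As $\tau\to0$, the slope of its chord over $[-\tau,\tau]$ tends to the average of these two slopes. For small $\tau$, the function minus the chord therefore increases strictly on $[-\tau,0]$ and decreases strictly on $[0,\tau]$. So $(z-\tau v,z+\tau v)$ is a switch for all small $\tau>0$.

We claim that all switches $s=(a,b)$, $s'=(a',b')$ and all slices $g$ satisfy

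$$\big(h_0(b)-h_0(a)\big)\big(h_0(b')-h_0(a')\big)\,g[s,s']\le0. \tag{7}$$

This is trivial if one of the first two factors vanishes. Otherwise we can reverse switches to make both positive. Since $g_0[s,s_0]=h_0(a)-h_0(b)$, we then have $s\sim s_0$, and likewise $s'\sim s_0$. If $g[s,s']>0$, then $s_0\sim s\sim\bar s'\sim\bar s_0$, and $\Gamma$ is frustrated by Lemma 1. This proves the claim.

Let $h$ be defined by $g,y,v$. If $\nabla h_0(y)^Tv=0$, then $h=0$. Otherwise take $s'=(y-\tau v,y+\tau v)$ in Eq. (7), divide by $4\tau^2$ and let $\tau\to0$. This gives Eq. (4). Eq. (5) is trivial if its first factor vanishes, and otherwise follows from Eq. (4) for the switches $(x-\tau w,x+\tau w)$. $\square$

We use the following form of Lüroth's theorem, due to Gordan and E. Noether [18, Section 1.2]. If a subfield of a rational function field over $\mathbb Q$ in finitely many variables has transcendence degree one and contains a non-constant polynomial, then it equals $\mathbb Q(p)$ for some polynomial $p$.

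Every polynomial in $\mathbb Q(p)$ lies in $\mathbb Q[p]$. Indeed, if $A(p)/B(p)$ is a polynomial with $A,B$ coprime, Bézout's identity shows that $1/B(p)$ is a polynomial, so $B$ is constant.

**Lemma 5.** *The interaction coefficients generate a field $\mathbb Q(p)$, where $p$ is a non-constant polynomial. Every $f\in\Gamma$ has the form (2), we have $h_0=H(p)$ for a real polynomial $H$, and*

$$H'(t_i)\,H'(t_j)\,\partial_i\partial_jF(t_1,\dots,t_k)\le0\quad\text{on }p(\mathbb R^d)^k\text{ for }i\ne j. \tag{8}$$

*Proof.* Let $W$ be the real span of the interaction coefficients. It contains $h_0$ and all responses. Conversely, the span of the responses is finite-dimensional and hence closed, and $\nabla h_0(y)^Tv\ne0$ for a dense set of $(y,v)$. This span therefore contains every function $x\mapsto\nabla_yg(x,y)^Tv$. Each interaction coefficient is a multiple of a coefficient of such a derivative, viewed as a polynomial in the other labels. Thus the responses span $W$.

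By Eq. (5), the gradient of each response is a multiple of $\nabla h_0$ wherever $\nabla h_0\ne0$. The same then holds throughout $W$. By the Jacobian criterion, the interaction coefficients generate a field of transcendence degree one. Lüroth's theorem gives $p$, and $W\subset\mathbb R[p]$ gives $H$.

Choose a linear projection $\pi$ of $\mathbb Q[x]$ onto $\mathbb Q[p]$, and let $\pi_i$ apply it to the $i$-th label. Since $\pi$ fixes the interaction coefficients, $u_i=f-\pi_if$ depends only on $x_i$. Also $\pi_iu_i=0$, and $\pi_iu_j=u_j$ for $j\ne i$. So $f-\sum_iu_i$ is fixed by every $\pi_i$, and is therefore a polynomial in $p(x_1),\dots,p(x_k)$. This is Eq. (2).

Substituting Eq. (2) into Eq. (5) gives

$$H'(p(x_i))\,H'(p(x_j))\,\big(\nabla p(x_i)^Tw\big)^2\big(\nabla p(x_j)^Tv\big)^2\,\partial_i\partial_jF\le0.$$

The squares are positive on a dense set, so Eq. (8) follows by continuity. $\square$

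Eq. (8) still allows the orientation to reverse where $H'$ changes sign, as it does for bisubmodular functions. We exclude this by sending one label to infinity.

**Lemma 6.** *The derivative $H'$ does not change sign on $p(\mathbb R^d)$.*

*Proof.* The set $I=p(\mathbb R^d)$ is an unbounded interval. Replacing $p$ by $-p$ if necessary, we assume that it is unbounded above. Reversing $s_0$ if necessary, we assume that $H'(T)>0$ for large $T$. Suppose that $H'$ changes sign in the interior of $I$, and let $t_*$ be the largest point where it does. Then $H$ has a strict local minimum at $t_*$.

By Eq. (2), up to unary terms,

$$g_0(x,y)=\sum_jG_j(p(x))\,p(y)^j.$$

Let $m$ be the largest index for which $G_m$ is not constant. Since $h_0$ is not constant, $m\ge1$. Choose labels $y$ with $T=p(y)\to\infty$. Then

$$T^{-m}\big(g_0(x,y)-g_0(0,y)\big)\to G_m(p(x))-G_m(p(0))$$

locally uniformly, so $G_m\circ p$ is expressible. Dividing Eq. (8) by $H'(T)T^{m-1}$ and taking the same limit gives $H'G_m'\le0$ on $I$. Hence $G_m$ has a strict local maximum at $t_*$.

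The polynomial $p-t_*$ takes both signs, so along some line it changes sign at some point $z$. We work on this line near $z$, where $p$ is strictly monotone. The restriction of $G_m\circ p$ is a univariate polynomial with a strict local maximum at $z$, so it is strictly concave near $z$. Subtracting chords shows that *every* pair of distinct points near $z$ is a switch.

The restriction of $h_0$ has a strict local minimum at $z$. For each $a\ne z$ close enough to $z$, there is thus a point $b$ on the other side of $z$ with $h_0(b)=h_0(a)$. Moving $b$ slightly makes $h_0(b)-h_0(a)$ positive or negative, as we wish. By Eq. (4) and continuity, $h(a)=h(b)$ for every response, and hence for every interaction coefficient.

List the interaction coefficients as a vector $\mathbf C(p)$ of polynomials in $p$. They generate $\mathbb Q(p)$, so there are polynomials $A,B$ with

$$t\,B(\mathbf C(t))=A(\mathbf C(t)),\qquad B(\mathbf C(t))\not\equiv0. \tag{9}$$

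For all but finitely many $t$, the equality $\mathbf C(t)=\mathbf C(t')$ therefore implies $t=t'$. But $t=p(a)$ and $t'=p(b)$ give infinitely many exceptions, a contradiction. $\square$

**Theorem 1.** *Let $\Gamma$ be a family of polynomial potentials on $\mathbb R^d$.*

*(a) If $\Gamma$ is convex or feature-submodular, the local relaxation is always tight, and Eq. (1) can be solved to within $\epsilon$ in time polynomial in $N$, $M$ and $1/\epsilon$.*

*(b) Otherwise the local relaxation is not always tight, and for some $\delta>0$ it is NP-hard to approximate Eq. (1) to within $\delta n$. This holds even on graphs of bounded degree with data from a fixed finite set.*

*Proof.* Part (a) is Proposition 1. In part (b), $\Gamma$ is neither convex nor separable. If it were not frustrated, Lemmas 5 and 6 would give the form (2), with $\partial_i\partial_jF\le0$ wherever $H'(t_i)H'(t_j)\ne0$. By continuity this would hold on all of $p(\mathbb R^d)^k$, making $\Gamma$ feature-submodular. So $\Gamma$ is frustrated, and Lemma 2 applies. $\square$

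### 2.5 Constructing the Feature

The proof identifies the feature as a generator of the field of interaction coefficients. There is therefore only one candidate to test, up to affine changes, and these do not affect submodularity.

---
**Algorithm 1** Classifying a family of polynomial potentials

**Input:** $\Gamma$

1. If $\Gamma$ is convex or separable, return *tractable*.
2. Compute $D(x,y)=\gcd_c\,(c(x)-c(y))$ over all interaction coefficients $c$, and put $p(x)=D(x,0)$.
3. If some $c$ is not a polynomial in $p$, return *NP-hard*.
4. Write each $f$ in the form (2). If all $\partial_i\partial_jF$ with $i\ne j$ are nonpositive on $p(\mathbb R^d)^k$, return *tractable*. Otherwise return *NP-hard*.
---

**Proposition 2.** *Algorithm 1 is correct. For fixed $d$ and fixed maximal order, it runs in time polynomial in the size and degree of $\Gamma$.*

*Proof.* Every accepted family falls under Theorem 1(a). By Lemma 2, it remains to show that a family that is not frustrated is accepted. We may assume that it is neither convex nor separable. Let $p_*$ be the generator from Lemma 5, with $\mathbf C$ as in Eq. (9).

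Regard the differences $C(t)-C(t')$, for the entries $C$ of $\mathbf C$, as polynomials in $t$ over $\mathbb Q(t')$. By Eq. (9), their only common root is $t=t'$, and it is simple. The nonzero differences have constant leading coefficients, so their gcd in $\mathbb Q[t,t']$ is $t-t'$. The cofactors are coprime, so the ideal they generate contains nonzero polynomials $R(t)$ and $S(t')$. After substituting $t=p_*(x)$ and $t'=p_*(y)$, any common divisor of the cofactors divides both $R(p_*(x))$ and $S(p_*(y))$, and is therefore constant.

Thus $D$ is a constant multiple of $p_*(x)-p_*(y)$, and steps 3 and 4 succeed by Lemmas 5 and 6. The algorithm uses only gcds, linear algebra and sign tests for polynomials. With a fixed number of variables, these take polynomial time [2]. $\square$

Table 1 shows some outcomes. In its last row, both potentials are submodular on each quadrant when labels are ordered away from zero. The family is hard because of Lemma 6.

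| Family | $d$ | Outcome |
|---|---|---|
| $(x+y)^4$ | $1$ | convex |
| $(x-y)^2,\ (x^2-1)^2$ | $1$ | submodular in $p=x$ |
| $(\lVert x\rVert^2-\lVert y\rVert^2)^2$ | any | submodular in $p=\lVert x\rVert^2$ |
| $\lVert x-y\rVert^2,\ (\lVert x\rVert^2-1)^2$ | $\ge2$ | NP-hard |
| $(x^2+y^2-1)^2$ | $1$ | NP-hard |
| $-x^2y^2,\ -q(x)q(y)$ with $q(x)=x^2+x^3+x^4$ | $1$ | NP-hard |

Table 1: Examples of the classification.

### 2.6 Extensions

**Unconstrained labels:** Proposition 1 still holds if the linear data terms are replaced by convex polynomials of bounded degree. With such data terms, hardness needs no constraints on the labels.

**Proposition 3.** *If the potentials are bounded below, the hardness in Theorem 1(b) also holds with $\mathcal X_i=\mathbb R^d$ and convex polynomial data terms from a fixed finite set.*

*Proof.* Take the instances of Lemma 2 and fix $\eta>0$. Choose $\kappa>0$ such that moving each label a distance at most $\kappa$ from its domain changes any term by at most $\eta$. For each domain $S$, choose a rational parallelepiped $\{\max_j|\ell_j|\le1\}$ that contains $S$ in its interior and lies in the open $\kappa$-neighborhood of $S$. Replace the constraint by the convex penalty $q_S=\sum_j\ell_j^{2K}$. As $K\to\infty$, we have $q_S\to0$ uniformly on $S$, and $q_S(x)/(1+\|x\|)\to\infty$ uniformly outside the neighborhood.

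For large $K$, the minimum rises by at most $\eta n$. Conversely, project each label of any configuration onto its domain. A term whose labels were all within $\kappa$ changes by at most $\eta$. Any other term rises by $O(1+\|x_i\|)$ for one of its distant labels $x_i$. The degree is bounded, so the penalty of $x_i$ covers these increases. The two minima thus differ by $O(\eta n)$, which is below $\delta n/2$ for small $\eta$. $\square$

**Gaussian data terms:** If labels are unconstrained and the only data terms are $\lambda_i(x_i-y_i)^2$, further tractable families appear. For the potential $(x^2+y^2-1)^2$, one can give $x_i$ the sign of $y_i$, and the energy is then convex in the variables $x_i^2$.

Image priors, however, are usually *shift-invariant*: adding the same constant to all labels leaves them unchanged. For these we obtain a complete answer, even beyond polynomials.

**Theorem 2.** *Let $d=1$, and let $\Gamma$ be a finite set of shift-invariant $C^2$ potentials that are bounded below. Unless all of them are convex, there is $\delta>0$ such that it is NP-hard to approximate*

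$$\min_{\mathbf x\in\mathbb R^n}\ \sum_i\lambda_i(x_i-y_i)^2+\sum_{r\in\mathcal R}w_rf_r(\mathbf x_r),\qquad\lambda_i>0,\ w_r\ge0, \tag{10}$$

*to within $\delta n$.*

*Proof.* *Step 1: gadgets.* Gadgets now use energies of the form (10), where visible labels may have $\lambda_i=0$. Call a function expressible if it is a locally uniform limit of gadgets with a common lower bound. Call a nonempty compact set $A$ *enforceable* if there are unary gadgets $u_j\ge0$ that tend to $0$ uniformly on $A$ and to $\infty$ uniformly outside each neighborhood of $A$. We may add $x^2/j$ to $u_j$, so that its label has a Gaussian term. A switch is now an enforceable pair. All these notions are invariant under translation.

Minimizing over an enforceable set preserves expressibility, by adding $u_j$ to the $j$-th approximating gadget. So does minimizing over $\mathbb R$ after adding a Gaussian term. In both cases the common lower bound confines the minimizers.

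Two kinds of sets are enforceable:

- The minimizers of $\psi=\phi+\lambda(x-z)^2$, for expressible $\phi$ and $\lambda>0$. This includes single points.
- The points of an enforceable set that are nearest to a given $z$.

To see this, take gadgets approximating $\psi$ in the first case, and $u_j+(x-z_j)^2$ with rational $z_j\to z$ in the second. Shift them to be nonnegative with minimum tending to $0$. They tend to $0$ on the desired set, and are eventually bounded away from $0$ outside any neighborhood of it. Now multiply them by factors that tend to infinity slowly enough.

Suppose that such a $\psi$ lies strictly above its convex envelope at some point. As $\psi$ is superlinear, the supporting line of the envelope there touches $\psi$ on both sides of the point. Subtracting the line only moves the Gaussian center, up to a constant, so the contact set is enforceable. Let $a<b$ be the nearest contact points on the two sides. They are the contact points nearest to $(a+b)/2$, so they form a switch.

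Lemma 1 and the hardness in Lemma 2 carry over. Gaussian terms replace affine terms on two-point sets, and $u_j$ replaces $Ku$. It remains to derive a contradiction when $\Gamma$ is neither convex nor frustrated.

*Step 2: a switch exists.* Take a non-convex $f$, and the least $m$ such that $f$ is non-convex in its first $m$ labels for some values of the others. Fix those values, and write $\mathbf x'$ for the first $m-1$ labels. For small $\lambda>0$, the function $f+\lambda\|\mathbf x'\|^2+\lambda x_m^2$ is still non-convex. Put $\phi_{\mathbf y}(x_m)=\min_{\mathbf x'}\{f+\lambda\|\mathbf x'-\mathbf y\|^2\}$. As in Eq. (3),

$$f+\lambda\|\mathbf x'\|^2=\max_{\mathbf y}\{\phi_{\mathbf y}(x_m)+2\lambda\mathbf y^T\mathbf x'-\lambda\|\mathbf y\|^2\}.$$

So some $\phi_{\mathbf y}+\lambda x_m^2$ is non-convex, and Step 1 gives a switch.

*Step 3: the conclusion of Lemma 3 holds.* Suppose not, and let $(a,b)$ be any switch. Its translates are switches, so the change in a potential when $b-a$ is added to one label does not depend on the other labels. By shift invariance this change is constant. It is zero because the potential is bounded below. Thus the length of every switch is a period of every potential in each label.

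Fix all but one label of a potential to obtain a non-constant function $\phi$. It is periodic, so $\phi+\lambda x^2$ is non-convex for small $\lambda>0$. Step 1 gives a switch with $\phi'(a)+2\lambda a=\phi'(b)+2\lambda b$. This is impossible, since $b-a$ is a period of $\phi$.

*Step 4: short switches exist.* Reversing $s_0$ if necessary, choose $z$ with $h_0'(z)>0$, and take $\phi$ from Eq. (6). For every $\lambda>0$, the function $\psi=\phi+\lambda(x-z)^2$ has a concave kink at $z$, and so lies strictly above its convex envelope there. Step 1 gives a switch $a<z<b$ and a line $\ell\le\psi$ that touches $\psi$ at both points.

By symmetry, assume that $\ell$ has nonnegative slope. Then $\psi(a)\le\ell(z)\le\phi(z)$, so $a\to z$ as $\lambda\to\infty$. The slope of $\ell$ is at most $(\phi(z)-\phi(a))/(z-a)$, and hence at most a local Lipschitz constant $L$ of $\phi$. It follows that $\lambda(b-z)^2+\inf\phi\le\phi(z)+L(b-z)$, so $b\to z$ as well.

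*Step 5: convexity.* Let $s=(a,b)$ be a short switch from Step 4. Since $h_0$ increases strictly near $z$, we have $s+\sigma\sim s_0$ for all small shifts $\sigma$. Lemma 1 and translation then give $s+\sigma\sim s+\sigma'$ for all real $\sigma,\sigma'$. As $\Gamma$ is not frustrated, every slice satisfies $g[s+\sigma,s+\sigma']\le0$. Dividing by $(b-a)^2$ and letting $\lambda\to\infty$ gives $\partial_x\partial_yg\le0$ everywhere.

The Hessian of each potential therefore has nonpositive off-diagonal entries. Its rows sum to zero by shift invariance, so it is a graph Laplacian and is positive semidefinite. Thus $\Gamma$ is convex, a contradiction. $\square$

Ishikawa [12] solved discrete models with convex difference priors, and hardness was known for particular non-convex priors such as the Potts model [6]. Theorem 2 covers every non-convex prior of the stated kind, of any order, with only Gaussian data terms.

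## 3 Applications

We now classify the three potentials of [23]. The statements concern arbitrary graphs and weights, not the particular grids used there.

### 3.1 Non-rigid 3D Reconstruction

Two depths $x,y$ along rational lines of sight $\mathbf q,\mathbf q'$ are coupled by

$$f(x,y)=\big(\|x\mathbf q-y\mathbf q'\|^2-l^2\big)^2,$$

where $l>0$ is rational and $\beta=\mathbf q^T\mathbf q'>0$. This potential is not convex, since $\partial_x^2f(0,0)<0$. The coefficient of $y^3$ is $-4\beta\|\mathbf q'\|^2x$, so the candidate feature is $p=x$. But $\partial_x\partial_yf(0,0)=4\beta l^2>0$. By Proposition 2, any one such potential makes Eq. (1) NP-hard.

### 3.2 Shape from Shading

Under frontal light, a unit right triangle with heights $x,y,z$ and intensity $I$ contributes [9, 23]

$$\big(I^2(1+(y-x)^2+(z-x)^2)-1\big)^2.$$

This potential is nonnegative and shift-invariant. For $0<I<1$, it vanishes exactly on a circle of slopes, so it is not convex. By Theorem 2, combining shading with Gaussian height measurements is NP-hard, even for a single intensity value.

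### 3.3 Image Denoising

A Fields-of-Experts prior [16] uses the potentials $\log(1+\frac12(\mathbf J^T\mathbf x_r)^2)$. For any nonzero filter $\mathbf J$ whose entries sum to zero, this potential is smooth, nonnegative, shift-invariant and non-convex. By Theorem 2, one such filter already makes Gaussian denoising NP-hard.

## 4 Conclusions

We showed that, unless P = NP, a family of polynomial potentials admits efficient global inference exactly when it is convex or submodular in one scalar feature, and we gave a test for this condition. For all other families, no choice of concave-convex decomposition can make global inference efficient on every instance.

Three questions remain open here. The first is the classification of polynomial potentials without shift invariance when only Gaussian data terms are allowed. The second is the classification when all labels are confined to one fixed bounded set, where Lemma 6 is unavailable. The third is which feature-submodular families can be solved in time polynomial in $\log(1/\epsilon)$.
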